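# On the finite length of the proximal algorithm for tame operators in arbitrary norms and convex metrics

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the proximal algorithm for an operator that has a zero, is definable in an o-minimal structure, and is m-accretive for an arbitrary norm on $\mathbb R^n$. The operator need not derive from a potential, and the norm need not be smooth, strictly convex or definable. For step sizes bounded away from zero and infinity, we prove that every proximal sequence has finite length and that its residual is $o(1/k)$. Under an error bound of exponent $\gamma\in(0,1)$, the iterates converge at the optimal rate $O(k^{-\gamma/(1-\gamma)})$. The same conclusions hold for the iterates of a definable averaged or firmly nonexpansive map with a fixed point, in any norm and in a class of convex metrics that includes Hadamard manifolds and Thompson's metric on positive definite matrices.

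**Keywords** Proximal algorithm · accretive operators · Krasnoselskii–Mann iteration · o-minimal structures · Lipschitz selections

**Mathematics Subject Classification (2020)** 47H06 · 47H09 · 47J25 · 03C64

## 1 Introduction

The proximal algorithm of Martinet [23] and Rockafellar [26] was designed to solve inclusions $0\in A(x)$. When $A$ is the subdifferential of a function with analytic features, Attouch and Bolte [1] proved that bounded proximal sequences have finite length, with rates governed by the Łojasiewicz exponent. In their Remarks 6 and 7 they compare this with the weaker conclusions of monotone operator theory, where the steps are only known to be square summable. This raises a basic question: is finite length a privilege of descent methods, or does tameness of the data produce it when nothing is being minimized?

Problems without a potential often come with a non-Euclidean geometry. Dynamic programming operators are nonexpansive for the supremum norm. Their matrix analogues are nonexpansive for the spectral norm, the trace norm or Thompson's metric. In these settings there is no objective function and no scalar product to work with.

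In finite-dimensional normed spaces, the convergence of averaged and proximal iterations is classical [16, 25]. The standard estimate for the residual is $O(k^{-1/2})$, see Brezis–Lions [6], Baillon–Bruck [2] and Cominetti–Soto–Vaisman [8]. It becomes $o(k^{-1/2})$ in Hilbert spaces [10], and it is optimal in the worst case already in the plane [15]. In Hilbert spaces, Borwein, Li and Tam [5] derived the rate $O(k^{-\gamma/(2(1-\gamma))})$ for the iterates from an error bound of exponent $\gamma$, and Liu and Lourenço [22] extended this approach to definable maps. Faster rates are known under a stronger coercivity condition [17]. Finite length is known for descent dynamics, through the Kurdyka–Łojasiewicz inequality [1, 20] or through self-contractedness [9]. For definable maps that are nonexpansive in an arbitrary norm, Bolte, Gaubert and Vigeral [4] proved that $T^kx/k$ converges.

The main result of this paper (Theorem 1) states that the orbits of a definable averaged or firmly nonexpansive map with a fixed point have finite length. It holds in every finite-dimensional norm, and more generally in the convex metrics of Definition 1. Under an error bound of exponent $\gamma\in(0,1)$, Theorem 2 gives the rate $O(k^{-\gamma/(1-\gamma)})$. This exponent is twice that of [5], and it is the one found in [1] for subdifferentials. Theorem 3 treats variable step sizes in normed spaces. An error bound alone does not imply these results (Remark 2).

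The idea is the following. A long orbit in a small region has to go round in loops. Tameness allows us to deform such loops into nearby ones that the dynamics would run through at a higher frequency. Two neighbouring points would then drift out of phase, which nonexpansiveness forbids. O-minimality provides the deformation only for a bounded number of points at a time, and we extend it to a whole orbit by the finiteness principle of Fefferman and Shvartsman [13]. The resulting field plays a role comparable to that of the vector fields of Lipschitz stratification theory [24].

## 2 The proximal algorithm

### 2.1 Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean scalar product and norm, and $\|\cdot\|_*$ for the dual of a norm $\|\cdot\|$.

**Definition 1** Let $\Omega\subset\mathbb R^n$ be open. Let $d$ be a distance on $\Omega$ that induces the usual topology and has compact closed balls. We call $d$ a *convex metric* if there are points $[x,y]_t\in\Omega$, for $x,y\in\Omega$ and $t\in[0,1]$, with the following properties.

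(i) $[x,x]_t=x$ and
$$d([x,y]_t,[x',y']_t)\le(1-t)\,d(x,x')+t\,d(y,y').\tag{1}$$

(ii) For each $\bar x\in\Omega$ there is a norm $\|\cdot\|$, the *tangent norm* at $\bar x$, such that $d(x,y)/\|x-y\|\to1$ as $x\ne y$ tend to $\bar x$.

(iii) The curve $t\mapsto[x,y]_t$ has a right derivative at $0$, and this derivative is $y-x+o(|y-x|)$ as $x,y$ tend to any $\bar x\in\Omega$.

Inequality (1) is the conical inequality of [11]. It implies $d([x,y]_t,o)\le(1-t)d(x,o)+t\,d(y,o)$ for every $o$. Hence $[x,y]_t$ is at distance exactly $t\,d(x,y)$ from $x$ and $(1-t)d(x,y)$ from $y$.

Every norm on $\mathbb R^n$ defines a convex metric, with $[x,y]_t=(1-t)x+ty$. The reader may keep this case in mind throughout.

**Lemma 1** *Let $\|\cdot\|$ be the tangent norm at $\bar x$ and let $\kappa\in(0,1)$. On every sufficiently small open convex neighbourhood $\mathcal O$ of $\bar x$,*
$$(1-\kappa)\|x-y\|\le d(x,y)\le(1+\kappa)\|x-y\|.\tag{2}$$
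*Moreover, for $o,x,x'\in\mathcal O$ there are a point $y$ of the line segment from $x$ to $x'$ and a vector $p$ with $\|p\|_*\le1$ such that*
$$d(x',o)-d(x,o)=(1+\kappa)\langle p,x'-x\rangle,\qquad\langle p,y-o\rangle\ge(1-3\kappa)\|y-o\|.$$

*Proof* Take $\mathcal O$ so small that (2) holds and the derivative $\zeta$ of $[y,o]_t$ at $t=0$ satisfies $\|\zeta-(o-y)\|\le\kappa\|o-y\|$. The function $g=d(\cdot,o)/(1+\kappa)$ is $1$-Lipschitz on $\mathcal O$. If it is differentiable at $y$, then $\langle\nabla g(y),\zeta\rangle=-g(y)$, whence $\langle\nabla g(y),y-o\rangle\ge(1-3\kappa)\|y-o\|$. By taking limits and convex hulls, this inequality extends to all Clarke subgradients of $g$. Lebourg's mean value theorem [7] concludes the proof. $\square$

We fix an o-minimal structure on the real field, and use the monotonicity theorem, definable choice and $C^1$ cell decomposition [12]. Adding the exponential function preserves o-minimality [27], so we assume that it is definable. A bounded definable curve $\varphi:(0,v_0)\to\mathbb R^n$ has monotone $C^1$ coordinates near $0$, and $v|\varphi'(v)|$ has a limit. Therefore
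$$|\varphi'|\text{ is integrable near }0,\qquad v\varphi'(v)\to0\quad(v\to0).\tag{3}$$

We also need the following case of the main theorem of [13].

**Theorem A (Fefferman–Shvartsman)** *Let $F$ assign a nonempty compact convex subset of $\mathbb R^q$ to each point of a metric space. Suppose that the restriction of $F$ to every set of at most $2^q$ points has a $\lambda$-Lipschitz selection. Then $F$ has a $c_q\lambda$-Lipschitz selection, where $c_q$ depends only on $q$.*

### 2.2 Proximal algorithm

An operator $A:\mathbb R^n\rightrightarrows\mathbb R^n$ is *m-accretive* for a norm $\|\cdot\|$ if, for every $s>0$, the operator $I+sA$ is onto and
$$\|x-x'\|\le\|x-x'+s(y-y')\|\qquad\text{for all }y\in Ax,\ y'\in Ax'.$$
For the Euclidean norm this means that $A$ is maximal monotone. The resolvents $J_\lambda=(I+\lambda A)^{-1}$ are nonexpansive, and the proximal algorithm is
$$x^{k+1}=J_{\lambda_k}x^k.\tag{4}$$
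Taking $s=\lambda\lambda'/(\lambda+\lambda')$ in the definition gives the classical inequality
$$(\lambda+\lambda')\|J_\lambda x-J_{\lambda'}y\|\le\lambda'\|x-J_{\lambda'}y\|+\lambda\|J_\lambda x-y\|.\tag{5}$$

We first study iterations $x^{k+1}=Tx^k$ under the following assumptions, which cover (4) with a constant step.

$(\mathcal H_1)$ The distance $d$ is a convex metric on $\Omega$. The set $X$ is closed in $\Omega$ and stable under $[\cdot,\cdot]_t$. The map $T:X\to X$ is nonexpansive for $d$ and has a fixed point.

$(\mathcal H_2)$ Either $T$ is *firm*, meaning that $2d(Tx,Ty)\le d(x,Ty)+d(Tx,y)$ on $X$, or $T$ is *averaged*, meaning that $Tx=[x,Nx]_\tau$ with $\tau\in(0,1)$ and $N:X\to X$ nonexpansive.

Resolvents are firm by (5). More generally, a firmly nonexpansive map satisfies $d(Tx,Ty)\le d([x,Tx]_{1/2},[y,Ty]_{1/2})$. By (1), it is therefore firm whenever $[x,y]_{1/2}=[y,x]_{1/2}$, as is the case in all our examples.

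Define the residual and its local minimum by
$$\rho(x)=d(x,Tx),\qquad\mu(x,R)=\min\{\rho(z):z\in X,\ d(z,x)\le R\}.$$

The next proposition does not use tameness. The random walk in (ii) follows the ideas of [2, 8]. Item (iii) is a local form of an argument of Kohlberg and Neyman [19]; see also [14].

**Proposition 1** *Assume $(\mathcal H_1)$ and $(\mathcal H_2)$, and let $x,z\in X$.*

*(i) $\rho(Tx)\le\rho(x)$ and $\mu(Tx,R)\le\mu(x,R)$.*

*(ii) $\rho(T^mx)\le\rho(z)+C_T\,d(x,z)/\sqrt m$ for $m\ge1$, where $C_T$ depends only on $T$.*

*(iii) If $\rho(x)\le w$, $\sigma>0$ and $a\in\mathbb N$, then*
$$d(T^ax,x)\ge a\,\frac{\sigma\mu(x,\sigma w)-aw}{\sigma+1}.$$

*(iv) The sequence $T^kx$ converges to a fixed point $x^\infty$, and $d(x,x^\infty)\le2d(x,\operatorname{Fix}T)$.*

*Proof* Item (i) follows from nonexpansiveness. Put $x^k=T^kx$.

(ii) Let $(h_t)$ be a nonnegative martingale with $h_0$ constant, with increments bounded by $b$, and with conditional variances at least $s^2>0$ as long as $h_t>0$. Then
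$$\mathbb P(h_m>0)=O(m^{-1/2}).\tag{6}$$
Indeed, let $\sqrt m>h_0$ and let $\nu$ be the exit time from $(0,\sqrt m)$. The probability of leaving through the top is at most $h_0/\sqrt m$. Moreover $s^2m\,\mathbb P(\nu>m)\le\mathbb Eh_{\nu\wedge m}^2\le(\sqrt m+b)h_0$.

Write $d_{k,l}=d(x^k,x^l)$. Comparison with the orbit of $z$ gives $d_{k,l}\le2d(x,z)+(l-k)\rho(z)$ for $k\le l$. If $T$ is firm, then
$$d_{k,l}\le\tfrac12d_{k-1,l}+\tfrac12d_{k,l-1}\qquad(1\le k<l).$$
Read the coefficients as transition probabilities. Start at $(m,m+1)$, stop when $k=l$, and run $m$ steps. The gap $h=l-k$ is a martingale as above, with $h_0=1$. Thus
$$d_{m,m+1}\le2d(x,z)\,\mathbb P(h_m>0)+\rho(z)\,\mathbb Eh_m,\tag{7}$$
and (6) proves the claim.

If $T$ is averaged, put $e_{k,l}=d(x^k,Nx^l)$. Then
$$d_{k,l}\le(1-\tau)d_{k,l-1}+\tau e_{k,l-1},\qquad e_{k,l}\le(1-\tau)e_{k-1,l}+\tau d_{k-1,l}.$$
Give the value $h=l-k$ to the state $d_{k,l}$ and the value $h=l-k+1/\tau$ to the state $e_{k,l}$, and stop at the states $d_{k,k}$. Again $h$ is a martingale of the above type. Both $d_{k,l}$ and $e_{k,l}$ are at most $2d(x,z)+h\rho(z)$, so (7) still holds.

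(iii) Let $t=1/(\sigma+1)$ and let $z$ be the fixed point of the contraction $y\mapsto[Ty,x]_t$. Then $d(z,x)=\sigma\rho(z)$ and
$$(\sigma+1)\rho(z)=d(Tz,x)\le d(z,x)+\rho(x).$$
Hence $\rho(z)\le w$, and so $\rho(z)\ge\mu(x,\sigma w)$. The numbers $f_j=d(x^j,z)$ satisfy $f_j\ge f_0-jw$ and
$$f_{j+1}\le(1-t)f_j+t(j+1)w\le f_j-t\,(f_0-(2j+1)w).$$
Summing gives $d(x^a,x)\ge f_0-f_a\ge t(af_0-a^2w)$, which is the claim.

(iv) The orbit is bounded and $\rho(x^k)\to0$ by (ii), so its cluster points are fixed points. The distance to each fixed point is nonincreasing, which gives both assertions. $\square$

## 3 Convergence analysis

### 3.1 Tameness and examples

Our last assumption concerns the map only. The metric is not required to be definable.

$(\mathcal H_3)$ For each compact box $Q\subset\Omega$, the restriction of $T$ to $X\cap Q$ is definable.

Semialgebraic maps, real-analytic maps on $\Omega$, and maps defined by finite formulas involving $\exp$ and $\log$ satisfy $(\mathcal H_3)$.

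**Example 1** The following maps satisfy $(\mathcal H_1)$–$(\mathcal H_3)$ as soon as they have a fixed point.

(a) Resolvents of definable m-accretive operators, and Krasnoselskii–Mann maps $(1-\tau)I+\tau N$, where $N$ is a definable self-map of a closed convex set that is nonexpansive for some norm. Definable Shapley operators [4] are examples of such $N$.

(b) In particular, one may take for $N$ a definable order-preserving self-map of the space of symmetric matrices, in either of two cases. If $N(x+tI)=N(x)+tI$ for all $t$, then $N$ is nonexpansive for the spectral norm. If $N$ preserves the trace, then it is nonexpansive for the trace norm, as one sees by comparing $x$ and $y$ with $y+(x-y)_+$.

(c) Resolvents of analytic monotone vector fields on an analytic Hadamard manifold, read in normal coordinates. Here $[x,y]_t$ is the geodesic, and the resolvents are firmly nonexpansive [21].

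(d) On positive definite matrices, Thompson's metric $\|\log(x^{-1/2}yx^{-1/2})\|_{\rm op}$ is convex, with $[x,y]_t=x^{1/2}(x^{-1/2}yx^{-1/2})^tx^{1/2}$, see [3]. Every order-preserving self-map $N$ with $N(sx)\le sN(x)$ for $s\ge1$ is nonexpansive. If $N$ is definable, our results apply to the damped iteration $x^{k+1}=[x^k,Nx^k]_{1/2}$.

From now until the end of Section 3.2 we assume $(\mathcal H_1)$–$(\mathcal H_3)$. We fix a point $\bar x\in\operatorname{Fix}T$, its tangent norm $\|\cdot\|$, and a number $\gamma\in[0,1)$. The value $\gamma=0$ will give finite length, and positive values will give rates.

A *modulus* is a nonnegative function $r$, defined for small $v>0$, such that
$$r(v)=O(v^\gamma)\qquad\text{and}\qquad\sum_{j\text{ large}}r(2^{-j})<\infty.$$
Sums and positive multiples of moduli are moduli, and $v^s$ is a modulus for $s>\gamma$.

Let $Q\subset\Omega$ be a compact box with $\bar x$ in its interior. Put $X_0=X\cap Q$ and $D(x)=Tx-x$. Partition $X_0$ into finitely many definable $C^1$ cells on which $D$ is $C^1$. We denote by $E_x$ the tangent space at $x$ of the cell containing $x$, and by $D'(x):E_x\to\mathbb R^n$ the derivative of $D$ along that cell.

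For $0<v<1$ and $u\in\mathbb R^n$, let $\alpha_v(u)$ be the point of $[0,1]$ nearest to $\log|u|/\log v$, with $\alpha_v(0)=1$. The following lemma contains all that we need from tameness.

**Lemma 2** *Let $M,\varepsilon_1>0$. There is a modulus $r_0$ with the following property, for all small $v$. Given at most $4^n$ points $x_i\in X_0$ with $\|x_i-\bar x\|\le Mv^\gamma$ and $\|D(x_i)\|\le Mv$, there are vectors $V_i\in E_{x_i}$ such that $\|V_i\|\le r_0(v)$ and*
$$\|D'(x_i)V_i-D(x_i)\|\le\varepsilon_1v,\tag{8}$$
$$\|V_i-V_j-\alpha_v(x_i-x_j)(x_i-x_j)\|\le\varepsilon_1(\|x_i-x_j\|+v).\tag{9}$$

*Proof* Since $M$ and $\varepsilon_1$ are arbitrary, we may assume that the norm is Euclidean. All the conditions are then definable. Allowing repetitions, we consider tuples of exactly $4^n$ points.

Let $v\mapsto(x_i(v))_i$ be a definable curve of tuples satisfying the hypotheses. We claim that $V_i=vx_i'(v)$ satisfies (8) and (9) for small $v$. Each $x_i(v)$ eventually stays in one cell, so $V_i\in E_{x_i(v)}$. Applying (3) to $D(x_i(v))/v$ gives (8).

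For (9), put $u=x_i-x_j$. If $u/v$ is bounded, then $vu'=u+o(v)$ by (3), and $\alpha_v(u)\to1$. Otherwise $|u|/v\to\infty$, and (3) applied to $u/|u|$ gives
$$vu'=\frac{v|u|'}{|u|}\,u+o(|u|).$$
The definable function $v|u|'/|u|$ has a limit in $[-\infty,\infty]$. By l'Hôpital's rule it is also the limit of $\log|u|/\log v$, and so it belongs to $[0,1]$. In both cases $vu'-\alpha_v(u)u=o(|u|+v)$, which proves the claim.

For a tuple $\mathbf x$, let $g(v,\mathbf x)\in[0,\infty]$ be the least value of $\max_i|V_i|$ among tangent vectors satisfying (8) and (9). Let $G(v)$ be the supremum of $g(v,\cdot)$ over the tuples satisfying the hypotheses.

If $G(v)>1$ for arbitrarily small $v$, definable choice gives a curve of tuples with $g>1$. This contradicts the claim, because $vx_i'(v)\to0$. So $G$ is finite near $0$, and we may choose a definable curve with $g\ge G/2$. By the claim,
$$G(v)\le r_0(v):=2v\max_i|x_i'(v)|.$$
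The function $r_0$ is monotone near $0$, and $r_0(v)/v$ is integrable by (3). Hence $\sum r_0(2^{-j})<\infty$. Finally, (3) applied to $(x_i(v)-\bar x)/v^\gamma$ gives $r_0(v)=O(v^\gamma)$. $\square$

### 3.2 Decay of the residual

In this section, $C,C_0,C_1,C_2$ and the constants in $O(\cdot)$ depend only on $n$ and on the norm $\|\cdot\|$. Put $\beta=(1-\gamma)/4$. Fix $\varepsilon\in(0,\beta/12]$ such that $C_2\varepsilon<\beta/2$, where $C_2$ is the constant in (17) below, and set
$$P=\lceil\varepsilon^{-4}\rceil,\qquad\kappa=\varepsilon^22^{-P}/10.$$
Let $\mathcal O\subset Q$ be given by Lemma 1.

Fix $K>0$ such that, for small $v$, the closed balls of centre $\bar x$ and radius $5Kv^\gamma$, for both $d$ and $\|\cdot\|$, lie in $\mathcal O$. Every $K$ is allowed when $\gamma>0$, and every small $K$ is allowed when $\gamma=0$. The meaning of "small $v$" may depend on all the fixed parameters, but never on the orbit.

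The next lemma bounds the time during which an orbit can be almost geodesic at the scale $v^\alpha$ while making little progress at larger scales.

**Lemma 3** *Let $\alpha\in(\gamma,1-\beta]$ and $c\in(0,1)$. There is a modulus $r$ with the following property, for all small $v$. Let $w\in[cv,2v]$, let $a$ be a power of two with $cv^\alpha\le aw\le v^\alpha$, and let $\Lambda\in\mathbb N$. Let $z_k=T^kz$ be an orbit with $d(z,\bar x)\le2Kv^\gamma$ such that*

*(a) $\|z_{k+1}-z_k\|\le w$ for all $k$;*

*(b) $\|z_k-z_l\|\le8v^{\alpha-\varepsilon}+\varepsilon w|k-l|$ for all $k,l$;*

*(c) $\|z_{k+a}-z_k\|\ge(1-5\kappa)aw$ for $0\le k\le\Lambda$.*

*Then $\Lambda v\le r(v)$.*

*Proof* Since $av\le v^\alpha/c$, we may assume that $\Lambda\ge4a/\varepsilon$. Since $\alpha<1$, we have $a\ge2^P$ for small $v$. Write $\Delta_k=z_{k+1}-z_k=D(z_k)$.

*Step 1: blocks.* Let $h_k=\Delta_k/w$ for $0\le k<\Lambda$, and $h_k=0$ for the other $k\in\mathbb Z$. Let $M_k(\ell)$ be the mean of $h_k,\dots,h_{k+\ell-1}$, and put $H(\ell)=\sum_k|M_k(\ell)|^2\le C\Lambda$. The parallelogram identity gives
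$$\sum_k|M_{k+\ell}(\ell)-M_k(\ell)|^2=4\,(H(\ell)-H(2\ell)).$$
For some $\ell\in\{a/2,\dots,a/2^P\}$ this sum is at most $C\Lambda/P$. On some residue class modulo $\ell$ it is then at most $C\Lambda/(P\ell)$.

Choose $k_0\in[a,a+\ell)$ in that class. Put $m=\lfloor(\Lambda-k_0)/\ell\rfloor$ and $L=m\ell$, so that $L\ge\Lambda/2$ and $m\ge1/\varepsilon$. Shift the indices so that $k_0$ becomes $0$.

Let $I_j=\{j\ell,\dots,(j+1)\ell-1\}$. Let $b_j$ be the norm of the difference between the means of $\Delta_k/w$ over $I_j$ and over $I_{j-1}$. Then $b_j\le2$ and $\sum_{j=0}^{m-1}b_j^2\le C\varepsilon^4m$. By Hölder's inequality,
$$\sum_{j=0}^{m-1}\omega_j\le C\varepsilon m,\qquad\text{where }\omega_j=\varepsilon+\sqrt{b_j}.\tag{10}$$

To each block attach the positive definite matrix
$$S_j=\Big(\varepsilon^2I+\frac1{\ell w^2}\sum_{k\in I_j}\Delta_k\Delta_k^{\mathsf T}\Big)^{1/2}.$$
Its eigenvalues lie in $[\varepsilon,C]$, and taking a trace shows that $\sum_{k\in I_j}|S_j^{-1}\Delta_k|^2\le n\ell w^2$.

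For $k\in I_j$, give the edge $\{k,k+1\}$ the length $w+|S_j^{-1}\Delta_k|$, increased by $\ell w$ when $k$ is the last element of $I_j$. Let $\delta$ be the resulting path distance on $\{0,\dots,L\}$. Then $\delta(k,l)\ge w|k-l|$, and the edges issued from one block have total length at most $C\ell w$. Consequently
$$|i-j|\ell w\le\delta(k,l)\le C|i-j|\ell w\qquad(k\in I_i,\ l\in I_j,\ i\ne j).\tag{11}$$

*Step 2: an infinitesimal deformation.* Take $r_0$ from Lemma 2 with $M=\max(4K,4)$ and $\varepsilon_1=c\varepsilon$, so that $\varepsilon_1v\le\varepsilon w$. Call a sequence $\xi\in X_0^{L+1}$ *close to $z$* if, for all $k,l$,
$$\|\xi_k-z_k\|\le\frac{\kappa aw}2,\qquad\|D(\xi_k)-\Delta_k\|\le\varepsilon w,\qquad\|(\xi_k-z_k)-(\xi_l-z_l)\|\le\varepsilon\delta(k,l).\tag{12}$$
For small $v$, the points of such a sequence satisfy $\|\xi_k-\bar x\|\le4Kv^\gamma$ and $\|D(\xi_k)\|\le4v$, so Lemma 2 applies to them. Consider the compact convex sets
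$$\mathcal K_k=\{V\in E_{\xi_k}:\ \|V\|\le r_0(v),\ \|D'(\xi_k)V-D(\xi_k)\|\le\varepsilon w\}.$$
We claim that, if $\xi$ is close to $z$, there are $V_k\in\mathcal K_k$, $0\le k\le L$, of the form
$$V_k=\alpha z_k+\varepsilon U_k+S_jW_k\quad(k\in I_j),\qquad|W_k|\le C_0\ell w,\tag{13}$$
where $k\mapsto(U_k,W_k)$ is $C$-Lipschitz for $\delta$.

For each $k$, the pairs $(U_k,W_k)$ satisfying (13) with $V_k\in\mathcal K_k$ form a compact convex subset of $\mathbb R^{2n}$. By Theorem A, it is enough to prove the claim on a set $\Gamma$ of at most $4^n$ indices. This also shows that these subsets are nonempty.

Take the vectors $V_k$, $k\in\Gamma$, provided by Lemma 2, and put $Y_k=V_k-\alpha z_k$. For $k\ne l$ in $\Gamma$, write $u=\xi_k-\xi_l$ and $\delta=\delta(k,l)$. By (a), (9) and (12),
$$u=z_k-z_l+O(\varepsilon\delta)=O(\delta),\qquad Y_k-Y_l=(\alpha_v(u)-\alpha)u+O(\varepsilon\delta).\tag{14}$$

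If $k$ and $l$ lie in the same block $I_j$, then $|S_j^{-1}(z_k-z_l)|\le\delta$. Hence (14) gives $|S_j^{-1}(Y_k-Y_l)|\le C\delta$.

If they lie in different blocks, then $|Y_k-Y_l|\le C\varepsilon\delta$. This follows from (14) in each of the following three cases, for small $v$.

- If $|u|\le v^{\alpha+2\varepsilon}$, then $|u|\le\varepsilon\delta$, because $\delta\ge\ell w\ge2^{-P}cv^\alpha$.
- If $v^{\alpha+2\varepsilon}<|u|<v^{\alpha-2\varepsilon}$, then $|\alpha_v(u)-\alpha|\le2\varepsilon$.
- If $|u|\ge v^{\alpha-2\varepsilon}$, then (b) gives $|u|\le Cv^{\alpha-\varepsilon}+C\varepsilon\delta\le|u|/2+C\varepsilon\delta$.

Now choose one index $k_j\in\Gamma\cap I_j$ in each block that meets $\Gamma$. For $k\in\Gamma\cap I_j$, set
$$U_k=Y_{k_j}/\varepsilon,\qquad W_k=S_j^{-1}(Y_k-Y_{k_j}).$$
The two estimates just obtained and (11) show that $|W_k|\le C_0\ell w$ and that $(U,W)$ is $C$-Lipschitz on $\Gamma$. The claim is proved.

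By (11) and (13), the full sequence $(V_k)$ also satisfies, for some $C_1\ge1$,
$$\|V_k-V_l\|\le C_1\delta(k,l).\tag{15}$$

*Step 3: the deformation lags behind the dynamics.* Call $(p_k)_{1\le k\le L}$ a *test sequence* if
$$\|p_k\|_*\le1,\qquad\langle p_k,z_k-z_{k-a}\rangle\ge(1-10\kappa)aw.\tag{16}$$
We claim that every test sequence and every $V$ given by Step 2 satisfy
$$\sum_{k=0}^{L-1}\langle p_{k+1},V_{k+1}-V_k-\Delta_k\rangle\le-(\beta-C_2\varepsilon)Lw.\tag{17}$$

Fix $0\le j<m$ and $k\ge1$ with $j\ell\le k\le(j+1)\ell$. The deficits $1-\langle p_k,\Delta_i\rangle/w$ lie in $[0,2]$, and their sum over $k-a\le i<k$ is at most $10\kappa a$. This range contains $I_{j-1}$, since $a\ge2\ell$. So their mean over $I_{j-1}$ is at most $10\kappa2^P=\varepsilon^2$. Their mean over $I_j$ is therefore at most $\varepsilon^2+b_j$, and their mean square over $I_j$ is at most twice that.

Put $p_0=p_1$ and $q_j=p_{(j+1)\ell}$. By the definition of $S_j$, we obtain
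$$|S_j(p_k-q_j)|\le C\omega_j\quad(j\ell\le k\le(j+1)\ell),\qquad\sum_{k\in I_j}\langle q_j,\Delta_k\rangle\ge(1-C\omega_j)\ell w.\tag{18}$$

Write $Z_k=S_jW_k$ for $k\in I_j$. Then
$$V_{k+1}-V_k-\Delta_k=-(1-\alpha)\Delta_k+\varepsilon(U_{k+1}-U_k)+(Z_{k+1}-Z_k).$$
We estimate the three terms in turn. By (18) and $\sum_{k\in I_j}|S_j^{-1}\Delta_k|\le\sqrt n\,\ell w$,
$$\sum_{k\in I_j}\langle p_{k+1},\Delta_k\rangle\ge(1-C\omega_j)\ell w.$$
The second term contributes $O(\varepsilon Lw)$, since $U$ is $C$-Lipschitz.

The contribution of the third term is $\langle p_L,Z_L\rangle-\langle p_0,Z_0\rangle+\sum_{j=0}^{m-1}B_j$. Here, with $f$ and $g$ the first and last elements of $I_j$,
$$B_j=\langle p_f,Z_f\rangle+\sum_{k=f}^{g-1}\langle p_{k+1},Z_{k+1}-Z_k\rangle-\langle p_{g+1},Z_g\rangle.$$
This expression does not change when $q_j$ is subtracted from every $p_k$. Hence, by (18),
$$|B_j|\le C\omega_j\Big(|W_f|+\sum_{k=f}^{g-1}|W_{k+1}-W_k|+|W_g|\Big)\le C\omega_j\ell w.$$
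The two boundary terms are $O(\ell w)=O(\varepsilon Lw)$. Summing over $j$, and using (10) and $1-\alpha\ge\beta$, proves (17). The constant $C_2$ does not depend on $\varepsilon$.

*Step 4: a finite deformation.* Put $r_1=r_0(v)+v$. Let $\mathcal V$ be the set of sequences $(V_k)_{0\le k\le L}$ in $\mathbb R^n$ such that

- $\|V_k\|\le r_1$ and $\|V_k-V_l\|\le2C_1\delta(k,l)$ for all $k,l$;
- the left side of (17) is at most $-\beta Lw/2$ for every test sequence.

This set is compact and convex. By (15), (17) and the choice of $\varepsilon$, every sequence given by Step 2 lies in its interior. In particular it is nonempty, since $z$ is close to itself. Set
$$\eta_0=\min\Big\{\frac\varepsilon{2C_1},\ \frac{\kappa aw}{2r_1}\Big\}.$$
Consider the numbers $\eta\in[0,\eta_0]$ for which there is $\xi\in X_0^{L+1}$ with
$$\xi-z\in\eta\mathcal V,\qquad\|D(\xi_k)-(1+\eta)\Delta_k\|\le3\varepsilon\eta w\quad(0\le k\le L).\tag{19}$$
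They form a compact set containing $0$. Let $\eta$ be its maximum and let $\xi$ be a corresponding sequence. Since $\eta\le\eta_0$, (19) implies (12).

Suppose that $\eta<\eta_0$. Take $V$ from Step 2, and choose $C^1$ curves $\xi_k(t)$ in the cells of the points $\xi_k$, with $\xi_k(0)=\xi_k$ and $\xi_k'(0)=V_k$. For small $t>0$ we have $\xi(t)-\xi\in t\mathcal V$, and so $\xi(t)-z\in(\eta+t)\mathcal V$ by convexity. Moreover
$$\|D(\xi_k(t))-D(\xi_k)-t\Delta_k\|\le2\varepsilon tw+o(t).$$
Thus (19) holds for $\eta+t$, a contradiction. Hence $\eta=\eta_0$.

*Step 5: nonexpansiveness.* Write $\xi=z+\eta_0V$ with $V\in\mathcal V$, and put $F_k=d(\xi_k,z_{k-a})$. By (19),
$$\|\xi_{k+1}-T\xi_k-\eta_0(V_{k+1}-V_k-\Delta_k)\|\le3\varepsilon\eta_0w.\tag{20}$$
The points $z_k$, $\xi_k$ and $T\xi_k$ lie in $\mathcal O$. Apply Lemma 1 with $o=z_{k+1-a}$, $x=T\xi_k$ and $x'=\xi_{k+1}$, and call $p_{k+1}$ the resulting vector.

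By (2) and (12), both $x$ and $x'$ are within $\kappa aw$ of $z_{k+1}$ in norm. Hence, by (c),
$$\langle p_{k+1},z_{k+1}-o\rangle\ge(1-3\kappa)(1-6\kappa)aw-\kappa aw\ge(1-10\kappa)aw.$$
So $(p_k)$ is a test sequence. Since $d(T\xi_k,z_{k+1-a})\le F_k$, we have
$$F_{k+1}\le F_k+(1+\kappa)\langle p_{k+1},\xi_{k+1}-T\xi_k\rangle.$$
Sum over $k$, and use (20), the definition of $\mathcal V$ and $3\varepsilon\le\beta/4$. This gives
$$0\le F_L\le F_0-\beta\eta_0Lw/4.$$
As $F_0\le3aw$, it follows that
$$\Lambda v\le\frac{2Lw}c\le\frac{24\,aw}{c\beta\eta_0}\le\frac{48}{c\beta}\Big(\frac{C_1v^\alpha}\varepsilon+\frac{r_0(v)+v}\kappa\Big).$$
The right side is a modulus. $\square$

**Proposition 2** *There is a modulus $r$ with the following property, for all small $v$. If $x\in X$ satisfies $d(x,\bar x)\le Kv^\gamma$ and $\rho(x)\le v$, then $\rho(T^mx)\le v/4$ for some $m\le r(v)/v$.*

*Proof* The hypotheses on $x$ pass to all its iterates. We first show that points with a small residual can be brought closer to the orbit.

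Fix $\alpha\in(\gamma,1-\beta]$ and $c_0\in(0,1)$. We claim that, for some modulus $r$ and all small $v$,
$$\mu(x,v^{\alpha-\varepsilon})\le\varepsilon c_0v\quad\Longrightarrow\quad\mu(T^mx,v^\alpha)\le c_0v\ \text{ for some }m\le r(v)/v.\tag{21}$$

Choose an integer $s$ with $(1-\kappa)^s\le c_0$. Let $\tilde r$ be the modulus of Lemma 3 for $c=\min\{c_0,\kappa2^{-s-1}\}$, and put $\Lambda=\lfloor\tilde r(v)/v\rfloor+1$. For $0\le i\le s$, set
$$R_i=2^{i-s}v^\alpha,\qquad\mu_i=\mu(T^{i\Lambda}x,R_i).$$
The sequence $(\mu_i)$ is nonincreasing and $\mu_0\le v$. It suffices to prove that $\mu_s\le c_0v$.

Otherwise $\mu_{i+1}\ge(1-\kappa)\mu_i$ for some $i<s$. Choose $z\in X$ with $d(z,T^{i\Lambda}x)\le R_i$ and $\rho(z)=\mu_i$. Then $d(z,\bar x)\le2Kv^\gamma$ for small $v$. Put $z_k=T^kz$ and $w=\mu_i/(1-\kappa)\in[cv,2v]$. We check the hypotheses of Lemma 3.

Condition (a) follows from (2). For (b), the left side of (21) and Proposition 1(i) provide a point within $2v^{\alpha-\varepsilon}$ of $z$ whose residual is at most $\varepsilon\mu_i$. Comparison with its orbit gives $d(z_k,z_l)\le4v^{\alpha-\varepsilon}+\varepsilon\mu_i|k-l|$, and (b) follows from (2).

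For (c), note that the ball of radius $R_i$ about $z_\Lambda$ lies in the ball of radius $R_{i+1}$ about $T^{(i+1)\Lambda}x$. Therefore $\mu(z_\Lambda,R_i)\ge(1-\kappa)\mu_i$. Put $\sigma=R_i/\mu_i$, which exceeds $1/\kappa$ for small $v$, and let $a$ be the power of two in $(\kappa\sigma/2,\kappa\sigma]$. Then $cv^\alpha\le aw\le v^\alpha$. For $k\le\Lambda$, Proposition 1(iii) gives
$$d(z_{k+a},z_k)\ge d(z_{\Lambda+a},z_\Lambda)\ge(1-3\kappa)a\mu_i.$$
With (2) this yields (c). Lemma 3 now contradicts the choice of $\Lambda$, and (21) is proved.

Put $\alpha_i=\gamma+(i-\frac12)\varepsilon$, and let $q$ be the first index with $2\alpha_q\ge1+\gamma+\varepsilon$. Then $\gamma<\alpha_i\le1-\beta$ for $1\le i\le q$. For small $v$ we have $\mu(x,v^{\alpha_0})=0$, since $Kv^\gamma\le v^{\alpha_0}$.

Apply (21) successively for $i=1,\dots,q$, with $\alpha=\alpha_i$ and $c_0=\varepsilon^{q-i}/8$. After a number of iterations bounded by a modulus divided by $v$, we reach a point $x'$ with $\mu(x',v^{\alpha_q})\le v/8$. By Proposition 1(ii), another $\lceil64C_T^2v^{2\alpha_q-2}\rceil$ iterations bring the residual down to $v/4$. Since $2\alpha_q-1>\gamma$, this number is also bounded by a modulus divided by $v$. $\square$

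### 3.3 Convergence results

**Theorem 1 (Convergence result)** *Assume $(\mathcal H_1)$, $(\mathcal H_2)$ and $(\mathcal H_3)$, and let $x^{k+1}=Tx^k$ with $x^0\in X$. Then*
$$\sum_{k=0}^\infty d(x^{k+1},x^k)<+\infty\qquad\text{and}\qquad d(x^{k+1},x^k)=o(1/k).$$
*The sum is bounded uniformly when $x^0$ ranges over a $d$-bounded subset of $X$.*

*Proof* Let $\bar x$ be a fixed point, and apply Proposition 2 with $\gamma=0$. There are $K>0$, an integer $j_0$ and a modulus $r$ with the following property. An orbit that starts within $K$ of $\bar x$ has, for each $j\ge j_0$, at most $2^jr(2^{-j})$ iterates with residual in $(2^{-j-1},2^{-j}]$. If its initial residual is at most $2^{-j_0}$, its length is thus at most $\sum_{j\ge j_0}r(2^{-j})<\infty$.

Orbits starting in a bounded set stay in a compact ball. Finitely many of the above neighbourhoods, taken open, cover the fixed points in that ball. By compactness, they contain every point of the ball whose residual is small enough. Proposition 1(ii) shows that the orbits reach any prescribed residual within a uniform number of steps. This proves the uniform bound.

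Finally, a nonincreasing summable sequence is $o(1/k)$. $\square$

We say that $\gamma\in(0,1]$ is an *error bound exponent* at a fixed point $x^\infty$ if there is $K_0$ such that
$$d(x,\operatorname{Fix}T)\le K_0\,\rho(x)^\gamma\qquad\text{for }x\in X\text{ near }x^\infty.\tag{22}$$
If $T$ is semialgebraic or subanalytic, such an exponent exists, by (2) and the Łojasiewicz inequality between $|Tx-x|$ and the Euclidean distance to $\operatorname{Fix}T$, see [12].

**Theorem 2 (Rate of convergence)** *Under the assumptions of Theorem 1, let $\gamma$ be an error bound exponent at the limit $x^\infty$ of $(x^k)$.*

*(i) If $\gamma=1$, the convergence is linear.*

*(ii) If $\gamma\in(0,1)$, then*
$$d(x^{k+1},x^k)=O\big(k^{-\frac1{1-\gamma}}\big),\qquad d(x^k,x^\infty)\le\sum_{l\ge k}d(x^{l+1},x^l)=O\big(k^{-\frac\gamma{1-\gamma}}\big).$$

*Proof* We may assume that $\rho(x^k)>0$ for all $k$. By Proposition 1(iv) and (22), we have $d(x^k,x^\infty)\le2K_0\rho(x^k)^\gamma$ for large $k$.

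If $\gamma=1$, Proposition 1(ii) with $z=x^\infty$ shows that the residual is eventually halved every $m$ steps, for some fixed $m$. This proves (i).

If $\gamma<1$, apply Proposition 2 with $\bar x=x^\infty$ and $K=2K_0$. Let $k_j$ be the first index at which the residual is at most $2^{-j}$. For large $j$,
$$k_{j+1}-k_j\le2^jr(2^{-j})=O(2^{j(1-\gamma)}).$$
Hence $k_{j+1}=O(2^{j(1-\gamma)})$. For $k_j\le k<k_{j+1}$ this gives $\rho(x^k)\le2^{-j}=O(k^{-1/(1-\gamma)})$. Summation gives the second estimate. $\square$

We now return to the algorithm (4).

**Theorem 3 (Variable step sizes)** *Let $A$ be m-accretive for some norm on $\mathbb R^n$, with a definable graph and at least one zero. Let $(x^k)$ be generated by (4), with $0<\lambda_-\le\lambda_k\le\lambda_+<\infty$. Then $(x^k)$ has finite length, converges to a zero $x^\infty$ of $A$, and $\|x^{k+1}-x^k\|=o(1/k)$.*

*Suppose in addition that, for some $\gamma\in(0,1)$ and $K_0>0$, we have $d(x,A^{-1}(0))\le K_0\|y\|^\gamma$ for all $(x,y)$ in the graph of $A$ near $(x^\infty,0)$. Then the estimates of Theorem 2(ii) hold.*

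*Proof* Put $y^k=(x^{k-1}-x^k)/\lambda_{k-1}\in Ax^k$ and $t_k=\sum_{i<k}\lambda_i$. Since $\|x-J_\lambda x\|\le\lambda\|y\|$ for $y\in Ax$, the sequence $\|y^k\|$ is nonincreasing. For the same reason, if $y\in Az$ and $k\le l$, then
$$\|x^k-x^l\|\le2\|x^0-z\|+(t_l-t_k)\|y\|.$$
Repeat the proof of Proposition 1(ii) with the transition probabilities given by (5), for which $h=t_l-t_k$ is a martingale. Starting from any index $k$, we obtain
$$\|y^{k+m+1}\|\le\|y\|+C'\|x^k-z\|/\sqrt m\qquad(y\in Az),\tag{23}$$
where $C'$ depends only on $\lambda_\pm$. As in Proposition 1(iv), it follows that $x^k$ converges to a zero $x^\infty$ and that $\|x^k-x^\infty\|\le2d(x^k,A^{-1}(0))$.

Apply Proposition 2 to $T=J_1$ and $\bar x=x^\infty$. Use $\gamma=0$ for the first assertion, and the given $\gamma$ with $K=2K_0$ for the second. Suppose that $k$ is large, $v$ is small and $\|y^k\|\le v$. Then $\rho(x^k)\le v$ and $\|x^k-x^\infty\|\le Kv^\gamma$. So, for some $1\le m\le r(v)/v+1$, the point $z=T^mx^k$ admits $y\in Az$ with $\|y\|\le v/4$.

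Kobayashi's inequality [18] compares the two proximal sequences issued from $x^k$:
$$\|x^l-T^mx^k\|\le\|y^k\|\Big((t_l-t_k-m)^2+\sum_{i=k}^{l-1}\lambda_i^2+m\Big)^{1/2}\qquad(l\ge k).$$
Choose $l\ge k$ with $|t_l-t_k-m|\le\lambda_+$. Then $l-k=O(m)$ and $\|x^l-z\|=O(v\sqrt m)$. By (23), another $O(m)$ steps bring $\|y^i\|$ down to $v/2$.

The number of steps needed to pass from $v$ to $v/2$ is therefore bounded by a modulus divided by $v$. The dyadic summations in the proofs of Theorems 1 and 2 complete the argument. $\square$

**Remark 1** The exponents of Theorem 2(ii) are optimal. On $\mathbb R$, take $Ax=\operatorname{sign}(x)|x|^{1/\gamma}$ and $\lambda_k=1$. Every nonzero orbit has $|x^k|\sim\text{const}\cdot k^{-\gamma/(1-\gamma)}$. For a convex function with Łojasiewicz exponent $\theta\in(\frac12,1)$, the error bound for its subdifferential holds with $\gamma=(1-\theta)/\theta$. Our exponent then equals $(1-\theta)/(2\theta-1)$, which is the exponent in [1, Theorem 2].

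**Remark 2** Neither $(\mathcal H_2)$ nor $(\mathcal H_3)$ can be dropped. The map $x\mapsto-x/(1+|x|)$ is semialgebraic and nonexpansive on $\mathbb R$. Its orbit $(-1)^k/(k+1)$ converges but has infinite length.

Next, $(\mathcal H_3)$ cannot be replaced by a Hölder error bound. Let $R_0=1/4$ and $R_{j+1}=R_j^2$. Let $b$ be continuous on $[0,\infty)$, equal to $R_j$ on $[2R_{j+1},R_j]$, affine on $[R_{j+1},2R_{j+1}]$, and constant beyond $R_0$. On $\mathbb C=\mathbb R^2$ define $A0=0$ and
$$Ax=\Big(\frac{g(|x|)}{|x|}+i\,b(|x|)\Big)x,\qquad g(s)=\Big(\frac12\int_0^st^3b'(t)^2\,dt\Big)^{1/2}.$$
Minimizing over the angle between two points of moduli $s>t$ shows that $A$ is monotone if and only if
$$(g(s)^2-g(t)^2)(s^2-t^2)\ge s^2t^2(b(s)-b(t))^2.$$
This holds by the Cauchy–Schwarz inequality. Being continuous, $A$ is maximal monotone. Also $|Ax|\ge|x|^2/2$ near $0$, which is an error bound of exponent $1/2$.

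With $\lambda_k=1$, a nonzero orbit tends to $0$ and $|x^k|/|x^{k+1}|\to1$. On the annulus $R_j/2\le|x|\le R_j$ we have $b=R_j$ and $g=O(R_j^3)$, so this ratio is $1+O(R_j^2)$ there. For large $j$, the orbit therefore makes at least a constant times $R_j^{-2}$ steps in the annulus, each of length at least $R_j^2/2$. Its total length is infinite.

## References

1. Attouch, H., Bolte, J.: On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. Math. Program. **116**, 5–16 (2009)
2. Baillon, J.-B., Bruck, R.E.: The rate of asymptotic regularity is $O(1/\sqrt n)$. In: Lecture Notes in Pure and Appl. Math. **178**, 51–81, Dekker (1996)
3. Bhatia, R.: On the exponential metric increasing property. Linear Algebra Appl. **375**, 211–220 (2003)
4. Bolte, J., Gaubert, S., Vigeral, G.: Definable zero-sum stochastic games. Math. Oper. Res. **40**, 171–191 (2015)
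5. Borwein, J.M., Li, G., Tam, M.K.: Convergence rate analysis for averaged fixed point iterations in common fixed point problems. SIAM J. Optim. **27**, 1–33 (2017)
6. Brezis, H., Lions, P.-L.: Produits infinis de résolvantes. Israel J. Math. **29**, 329–345 (1978)
7. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley (1983)
8. Cominetti, R., Soto, J.A., Vaisman, J.: On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. Israel J. Math. **199**, 757–772 (2014)
9. Daniilidis, A., David, G., Durand-Cartagena, E., Lemenant, A.: Rectifiability of self-contracted curves in the Euclidean space and applications. J. Geom. Anal. **25**, 1211–1239 (2015)
10. Davis, D., Yin, W.: Convergence rate analysis of several splitting schemes. In: Splitting Methods in Communication, Imaging, Science, and Engineering, 115–163, Springer (2016)
11. Descombes, D., Lang, U.: Convex geodesic bicombings and hyperbolicity. Geom. Dedicata **177**, 367–384 (2015)
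12. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)
13. Fefferman, C., Shvartsman, P.: Sharp finiteness principles for Lipschitz selections. Geom. Funct. Anal. **28**, 1641–1705 (2018)
14. Gaubert, S., Vigeral, G.: A maximin characterisation of the escape rate of non-expansive mappings in metrically convex spaces. Math. Proc. Cambridge Philos. Soc. **152**, 341–363 (2012)
15. Gu, G., Yang, J.: Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems. SIAM J. Optim. **30**, 1905–1921 (2020)
16. Ishikawa, S.: Fixed points and iteration of a nonexpansive mapping in a Banach space. Proc. Amer. Math. Soc. **59**, 65–71 (1976)
17. Jia, Z., Shehu, Y., Yao, Y.: Anderson acceleration of the proximal point method: the exact adaptive minimax, a spectral phase transition, and optimal safeguarding. arXiv:2607.24643 (2026)
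18. Kobayashi, Y.: Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. J. Math. Soc. Japan **27**, 640–665 (1975)
19. Kohlberg, E., Neyman, A.: Asymptotic behavior of nonexpansive mappings in normed linear spaces. Israel J. Math. **38**, 269–275 (1981)
20. Kurdyka, K.: On gradients of functions definable in o-minimal structures. Ann. Inst. Fourier **48**, 769–783 (1998)
21. Li, C., López, G., Martín-Márquez, V., Wang, J.-H.: Resolvents of set-valued monotone vector fields in Hadamard manifolds. Set-Valued Var. Anal. **19**, 361–383 (2011)
22. Liu, T., Lourenço, B.F.: Concrete convergence rates for common fixed point problems under Karamata regularity. arXiv:2407.13234
23. Martinet, B.: Régularisation d'inéquations variationnelles par approximations successives. Rev. Française Informat. Recherche Opérationnelle **4**, 154–158 (1970)
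24. Parusiński, A.: Lipschitz stratification of subanalytic sets. Ann. Sci. École Norm. Sup. **27**, 661–696 (1994)
25. Reich, S., Shafrir, I.: The asymptotic behavior of firmly nonexpansive mappings. Proc. Amer. Math. Soc. **101**, 246–250 (1987)
26. Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**, 877–898 (1976)
27. Speissegger, P.: The Pfaffian closure of an o-minimal structure. J. Reine Angew. Math. **508**, 189–211 (1999)
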